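# A Tight Sample Complexity Bound for Local Stochastic Gradient Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid Stochastic Gradient Hamiltonian Monte Carlo (HSG-HMC) reaches accuracy $\epsilon$ in 2-Wasserstein distance with $\tilde{\mathcal O}(\epsilon^{-4}\mu_*^{-2})$ samples, where $\mu_*$ is the spectral gap of the underdamped Langevin dynamics. We determine how far this rate can be improved by *local* samplers, which evaluate each fresh sample only near one point of moderate potential. We assume bounded variance, mean-squared smoothness and dissipativeness, with constants and friction at most polynomial in the dimension $d$, and we take $\mu_*$ to be the $L^2$ relaxation rate. For large $d$, $\mu_*\ge 2^{-d/2}$ and $\mathrm{poly}(d)\,\mu_*\le\epsilon\le 1/16$, the optimal complexity of local samplers, in the worst case over the friction, is $\epsilon^{-2}\mu_*^{-2}$ up to factors polynomial in $d$. The lower bound allows arbitrary gradient estimators and unlimited memory. It uses nonconvex targets on which low-friction dynamics achieves a square-root speed-up, even when the gap is exponentially small. The upper bound is attained by a one-sample method without variance reduction.

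## Introduction

The task studied here is to draw an approximate sample from a density on $\mathbb R^d$ of the form

$$p^*(x)\propto \exp(-f(x)), \tag{1}$$

when the potential $f$ is smooth, possibly nonconvex, and accessible only through stochastic gradients. The usual methods follow a Langevin diffusion and estimate the force at their current position. Their guarantees involve the spectral gap $\lambda_*$ of the overdamped diffusion or the gap $\mu_*$ of the underdamped one (Raginsky, Rakhlin, and Telgarsky 2017; Gao, Gürbüzbalaban, and Zhu 2018). Both gaps can be exponentially small in $d$, and then their exponents dominate the cost.

Zou, Xu, and Gu (2019) obtained the sample complexity $\tilde{\mathcal O}(\epsilon^{-4}\mu_*^{-2})$ with SRVR-HMC, which draws occasional large batches. Zhang et al. (2021) matched it with HSG-HMC, which draws one sample per iteration and evaluates it at two consecutive iterates. Such bounds are most attractive when $\mu_*$ is of order $\sqrt{\lambda_*}$. However, the dynamics itself relaxes in time $1/\mu_*$, so the second factor of $1/\mu_*$ would then cancel the whole gain from momentum.

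We ask whether a better estimator, integrator or weight schedule can remove that factor. For samplers that use their samples locally, and for bounds that are uniform in the friction $\gamma$, the answer is no. The exponent of $\epsilon$, in contrast, can be halved. Our contributions are as follows, with factors polynomial in $d$ suppressed.

- We construct smooth dissipative targets with $\mu_*\approx\sqrt{\lambda_*}$ at friction $\gamma\approx\mu_*$, where $\mu_*$ can be exponentially small. On these targets every local sampler needs $\epsilon^{-2}\mu_*^{-2}$ samples, for $\mu_*\lesssim\epsilon\le 1/16$. The stochastic gradients are true gradient fields and are mean-squared smooth.
- We give a local one-sample method that needs only $\epsilon^{-2}\mu_*^{-2}$ samples for $\epsilon,\mu_*\ge e^{-d}$, uniformly over $\gamma\le\mathrm{poly}(d)$.
- In the same range, we show that HSG-HMC, with a Gaussian start and a truncated output, is local and accurate with $\epsilon^{-2}\mu_*^{-2}\gamma^{-1}$ samples.

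| Method | Sample complexity | Friction |
|---|---|---|
| SRVR-HMC, HSG-HMC (earlier analyses) | $\epsilon^{-4}\mu_*^{-2}$ | treated as a constant |
| Proximal sampler (Chen et al. 2026) | $\epsilon^{-2}\lambda_*^{-2}$ | not applicable |
| HSG-HMC (Theorem 3) | $\epsilon^{-2}\mu_*^{-2}\gamma^{-1}$ | $\gamma\le\mathrm{poly}(d)$ |
| Algorithm 1 (Theorem 2) | $\epsilon^{-2}\mu_*^{-2}$ | $\gamma\le\mathrm{poly}(d)$ |
| **Every local sampler (Theorem 1)** | **at least** $\epsilon^{-2}\mu_*^{-2}$ | $\gamma\approx\mu_*$ |

*Table 1: Samples needed for accuracy $\epsilon$ in $\mathcal W_2$, up to logarithms and factors polynomial in $d$. The second row is a total variation bound converted by Lemma 4(iv). On our hard instances it equals $\epsilon^{-2}\mu_*^{-4}$.*

## Notation and Preliminaries

**Notation.** Fix $a\ge4$ and put $\Lambda=d^a$. We write $\mathrm{poly}$ for a quantity bounded by $d^{C(a)}$, and $C$ for an absolute constant. Throughout, $d$ is larger than a constant depending only on $a$. Euclidean norms are written $|\cdot|$ and $L^2$ norms $\|\cdot\|$, using the Frobenius norm for matrix fields. The space $L^2_0$ consists of mean-zero functions. For a vector field $Y$, $\nabla^sY$ is the symmetric part of its Jacobian and $\nabla^*Y=-\operatorname{div}Y+\nabla f\cdot Y$.

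### Stochastic Gradient Hamiltonian Monte Carlo Methods

With unit mass, the underdamped Langevin dynamics for $Z_t=(X_t,V_t)$ is

$$dX_t=V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-\nabla f(X_t)\,dt+\sqrt{2\gamma}\,dB_t. \tag{2}$$

Let $P_t$ be its semigroup, $\mathcal L$ its generator and $\Pi=p^*\otimes N(0,I)$ its invariant law. We define $\mu_*$ as the largest $\mu$ such that

$$\|P_th\|\le 2e^{-\mu t}\|h\|\qquad\text{for all } t\ge0,\ h\in L^2_0(\Pi).$$

The gap $\lambda_*$ is the inverse Poincaré constant of $p^*$.

On the interval $[k\eta,(k+1)\eta)$, HSG-HMC solves (2) with $\nabla f(X_t)$ replaced by

$$g_k=\nabla F(x_k,\xi_k)+(1-\rho_k)\big(g_{k-1}-\nabla F(x_{k-1},\xi_k)\big), \tag{3}$$

where $x_k$ is the position at time $k\eta$. We use the periodic weights of Zhang et al. (2021), $\rho_{k+1}=1/(1+(k\bmod\lceil\eta^{-1}\rceil))$, together with $\rho_0=1$.

### Local Samplers

We use the multi-point oracle model of Arjevani et al. (2023). In round $k$, a *sampler* chooses a finite set $S_k\subset\mathbb R^d$ based on its past observations and its own randomness. A fresh sample $\xi_k$ is then drawn, and the sampler observes $\nabla F(x,\xi_k)$ for all $x\in S_k$. After a possibly random number of rounds it outputs a point. Its *sample complexity* is the expected number of rounds. It is *$\epsilon$-accurate* if the law of its output is within $\epsilon$ of $p^*$ in $\mathcal W_2$.

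**Definition 1.** A round is *local* if $S_k$ lies in a ball of radius $d$ around some point $y$ with $f(y)\le f(0)+d^2$. A sampler is *$\epsilon$-local* on an instance if all its rounds are local with probability at least $1-\epsilon^2$.

The definition places no restriction on memory, computation, the size of $S_k$, or the distance between the balls of different rounds.

## Methodology

We first describe the method that attains the upper bound, and then the instances behind the lower bound.

**Algorithm 1: One-sample HMC with Poisson kicks**

*Require:* friction $\gamma$, time $T$, stepsize $\eta$.

1. Draw $(X_0,V_0)$ from $\nu_0=N(0,\Lambda^{-4}I)\otimes N(0,I)$, and draw a Poisson process of rate $1/\eta$ on $[0,T]$.
2. Between its arrival times, follow (2) with zero force. This is an explicit Gaussian update.
3. At each arrival time, draw a fresh $\xi$ and set $V\leftarrow V-\eta\nabla F(X,\xi)$.
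4. Output $X_T\mathbf 1\{|X_T|\le\Lambda^3\}$.

**The hard targets.** Let $N=2^n$ with $16\le N\le2^{d/2-1}$, and let $1/N\le\epsilon\le1/16$. Put

$$r=1000d,\qquad \ell=2\pi N,\qquad \mathbb T=\mathbb R/\ell\mathbb Z,\qquad\delta=12\epsilon^2 .$$

We wind the circle $\mathbb T$ into a ball of polynomial radius and smooth it with a Gaussian:

$$c(s)=r\big(e^{is},e^{is/2},\dots,e^{is/2^n}\big)\in\mathbb C^{n+1}\subset\mathbb R^d,\qquad f_0(x)=-\log\Big(\frac1\ell\int_{\mathbb T}e^{-|x-c(s)|^2/2}ds\Big).$$

Let $U$ be the set of $x$ for which some $s\in\mathbb T$ satisfies $|x-c(s)|<r/2$ and is an argument of the first complex coordinate of $x$. This $s$ is unique (Appendix A), and we call it $\sigma(x)$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/25]$ and $0$ on $[1/9,\infty)$. Put $w(x)=\chi_0(|x-c(\sigma(x))|^2/r^2)$ on $U$ and $w=0$ elsewhere. A function $\psi$ on $\mathbb T$ extends to $\mathbb R^d$ by $\mathcal E\psi=w\cdot(\psi\circ\sigma)$. The two targets $p^\pm$ have potentials

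$$f_\pm=f_0\pm\delta\varphi,\qquad \varphi=\mathcal E[\sin(\cdot/N)]. \tag{4}$$

**The hard stochastic gradients.** Fix a smooth even probability density $\beta$ supported in $[-1,1]$. A *step of height $h$ at $t$* contributes $h\beta(\cdot-t)$ to the derivative of a function on $\mathbb T$. With $h_j=2^j/\delta$, define the following profiles.

- The profile $\psi_{0,t}$ has steps $h_0,-h_0$ at $t,\ t+\ell/2$, and takes values in $[0,h_0]$.
- For $1\le j\le n$, the profile $\psi_{j,t}$ has steps $-h_{j-1},\,h_j,\,-h_{j-1}$ at $t-4,\ t,\ t+4$, and vanishes outside $[t-5,t+5]$.

Let $\kappa=\cos(4/N)$ and $\hat\beta=\int\beta(t)\cos(t/N)dt\in[1/2,1]$. Put

$$q_j=\frac{2\pi\delta^2}{\hat\beta}\,2^{-j}\kappa^{n-j}\quad(1\le j\le n),\qquad q_0=\kappa q_1. \tag{5}$$

Then $q_j\le4\pi\delta^22^{-j}$ for all $j$, and $\sum_jq_j<1$.

To draw $\xi$ for the instance $\pm$, choose level $j$ with probability $q_j$ and a uniform $t\in\mathbb T$. Choose a sign $\alpha\in\{-1,1\}$ with probability $(1\pm\alpha\cos(t/N))/2$, and set $\psi_\xi=\alpha\psi_{j,t}$. If no level is chosen, set $\psi_\xi=0$. Finally,

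$$F(x,\xi)=f_0(x)+\mathcal E\psi_\xi(x). \tag{6}$$

Both instances are translated so that $c(0)$ becomes the origin. The proofs use the untranslated coordinates.

**Remark 1.** Chen et al. (2026) hide a tilt of a Gaussian in a rare, large multiple of the same tilt. That device would violate the variance bound here. Distant parts of the curve are close in $\mathbb R^d$, so a large multiple of $\varphi$ has a huge gradient between them. The profiles above avoid this problem. Their probabilities are chosen so that, in a local view, level $j+1$ cancels the evidence left by level $j$. Only the rarest steps, of height $\pm h_n$, distinguish the two instances.

## Theoretical Analysis

This section states the results. Complete proofs are in the appendix. We work under the three assumptions of Zhang et al. (2021).

**Assumption 1 (Unbiasedness and bounded variance).** For all $x$, $\mathbb E\nabla F(x,\xi)=\nabla f(x)$ and $\mathbb E|\nabla F(x,\xi)-\nabla f(x)|^2\le G^2$.

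**Assumption 2 (Mean-squared smoothness).** For all $x,y$, $\mathbb E|\nabla F(x,\xi)-\nabla F(y,\xi)|^2\le M^2|x-y|^2$.

**Assumption 3 (Dissipativeness).** For all $x$, $\langle\nabla f(x),x\rangle\ge m|x|^2-b$.

For $0<\gamma\le\Lambda$, let $\mathcal P(\mu,\gamma)$ be the class of instances that satisfy these assumptions with $G,M,1/m,b\le\Lambda$ and have $\mu_*\ge\mu$ at friction $\gamma$. Samplers may depend on $d,a,\mu,\gamma$ and $\epsilon$.

We first check that the hard instances are admissible and that one local sample says little about them.

**Lemma 1.** *The instances (4)–(6) satisfy Assumptions 1–3 with $G=1$, $m=1/2$ and $M,b\le Cd^3$. If the points of a round lie within distance $3d$ of a single point of the curve, then the laws of the reply under the two instances differ by at most $8\delta^2/N^2$ in total variation.*

To bound their gaps we use a variant of the hypocoercivity method of Dolbeault, Mouhot, and Schmeiser (2015). The corrector is allowed to be any vector field, and only its symmetric gradient is charged.

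**Lemma 2.** *Let $f$ be smooth and dissipative, with bounded derivatives of every order at least two. Suppose that a linear map $\Phi$ from $L^2_0(p^*)$ to vector fields in $H^1(p^*)$ satisfies*

$$\nabla^*\Phi g=g,\qquad\|\Phi g\|\le C_1\|g\|,\qquad\|\nabla^s\Phi g\|\le C_2\|g\|,\qquad\|\Phi\nabla^*Y\|\le C_2\|Y\|$$

*for all $g$ and all smooth bounded $Y$ with bounded derivatives, where $C_2\ge1$. Then $\mu_*\ge\gamma/\big(5(2C_2+\gamma C_1)^2\big)$.*

Our curve is an orbit of a group of rotations, and an infinitesimal rotation has zero symmetric gradient. This allows a corrector with $C_2$ independent of $N$.

**Lemma 3.** *For both potentials (4), $\lambda_*=\Theta((dN)^{-2})$. At friction $\gamma=1/N$ they satisfy $d^{-7}N^{-1}\le\mu_*\le N^{-1}$.*

We can now state the lower bound.

**Theorem 1.** *Let $N$ be a power of two with $16\le N\le 2^{d/2-1}$, and let $1/N\le\epsilon\le1/16$. The instances (4)–(6) belong to $\mathcal P(d^{-7}/N,\,1/N)$. Suppose that a sampler is $\epsilon$-accurate on both. Then on each of them its sample complexity $K$ satisfies*

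$$\mathbb P(\text{some round is not local})+\frac{1152\,\epsilon^4}{N^2}\,K\ \ge\ \frac52\,\epsilon^2 . \tag{7}$$

*In particular, if the sampler is $\epsilon$-local, then $K\ge N^2/(768\,\epsilon^2)$.*

For the upper bounds we need some facts about the exact dynamics. Put

$$H(x,v)=f(x)-f(0)+|v|^2/2,\qquad \tau=\inf\{t:H(Z_t)\ge d^2/2\}.$$

**Lemma 4.** *Let $\epsilon,\mu\in[e^{-d},1]$ and $T=3\Lambda^4/\mu$. For an instance in $\mathcal P(\mu,\gamma)$, start (2) from $\nu_0$. Then:*

*(i) $\mu_*\le\min\{6\gamma,3\sqrt{\lambda_*}\}$.*

*(ii) $\mathrm{TV}(\mathrm{Law}(Z_T),\Pi)\le2e^{-\Lambda^4}$, and $\sup_t\mathbb E|V_t|^2\le\mathrm{poly}$.*

*(iii) $\mathbb P(\tau\le T)\le e^{-d^2/5}$.*

*(iv) If $\mathrm{TV}(\mathrm{Law}(X'),p^*)\le\epsilon^2/(16\Lambda^6)$, then $X'\mathbf 1\{|X'|\le\Lambda^3\}$ is $\epsilon$-accurate.*

Comparing whole trajectories by Girsanov's theorem costs a factor $1/\gamma$, which is exponentially large on the hardest instances. We compare densities instead, using the following estimate for one kick. It is of second order in the kick but involves only first derivatives.

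**Lemma 5.** *Let $q\in H^1(\mathbb R^d)$, and let $u\in C^1(\mathbb R^d)$ have a bounded gradient and satisfy $|u|\le1$. For every $y\in\mathbb R^d$, with norms taken for Lebesgue measure,*

$$\Big|\int\big[u(v+y)-u(v)-y\cdot\nabla u(v)\big]q(v)^2dv\Big|\le|y|^2\big(3\|\nabla q\|^2+\|q\nabla u\|^2\big).$$

After integration in time, the first term on the right is controlled by an entropy and the second by a variance. As a result, $1/\gamma$ is added to $T$ in the error bound instead of multiplying it.

**Theorem 2.** *There is a constant $C(a)$ with the following property. Let $\epsilon,\mu\in[e^{-d},1]$ and $0<\gamma\le\Lambda$. Put*

$$T=3\Lambda^4/\mu,\qquad K=\lceil d^{C(a)}\epsilon^{-2}\mu^{-2}\rceil,\qquad\eta=T/K.$$

*Then Algorithm 1 has sample complexity $K$, and it is $\epsilon$-accurate and $\epsilon$-local on every instance in $\mathcal P(\mu,\gamma)$.*

Let $K^*(\epsilon,\mu,\gamma)$ be the least worst-case sample complexity of a sampler that is $\epsilon$-accurate and $\epsilon$-local on all of $\mathcal P(\mu,\gamma)$. We set it to zero when the class is empty.

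**Corollary 1.** *If $\mu\ge2^{-d/2}$ and $2d^7\mu\le\epsilon\le1/16$, then*

$$\frac{\epsilon^{-2}\mu^{-2}}{\mathrm{poly}}\ \le\ \sup_{0<\gamma\le\Lambda}K^*(\epsilon,\mu,\gamma)\ \le\ \mathrm{poly}\cdot\epsilon^{-2}\mu^{-2}.$$

*Proof.* Apply Theorem 1 with the power of two $N$ in $\big(d^{-7}/(2\mu),\,d^{-7}/\mu\big]$, and apply Theorem 2. ∎

Finally, HSG-HMC itself belongs to the class of local samplers, and its dependence on $\epsilon$ is better than its original analysis shows.

**Theorem 3.** *The conclusion of Theorem 2 also holds for $K$ iterations of HSG-HMC, started from $\nu_0$ and truncated as in Algorithm 1, with $K=\lceil d^{C(a)}\epsilon^{-2}\mu^{-2}\gamma^{-1}\rceil$ and $\eta=T/K$.*

**Remark 2.** The lower bound has two restrictions.

First, Theorem 1 fails without locality. We have $f_\pm(c(\pi N/2))-f_\pm(c(-\pi N/2))=\pm2\delta$, and the chord between these points has polynomial length. Averaging stochastic gradients along it identifies the sign with a number of samples polynomial in $d$ and $1/\epsilon$.

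Second, the hard instances use friction $1/N$. Corollary 1 therefore concerns guarantees that are uniform in $\gamma$. We do not determine the optimal exponent of $\mu_*$ at constant friction.

## Related Work

**Upper bounds.** The estimator (3) comes from stochastic optimization (Cutkosky and Orabona 2019; Tran-Dinh et al. 2019). Under bounded variance and a Poincaré inequality, Chen et al. (2026, Theorem 3.4 and Remark 5) reach total variation error $\Delta$ with about $\lambda_*^{-2}\Delta^{-1}$ samples, up to polynomial factors.

Das, Nagaraj, and Raj (2023) and Paulin and Whalley (2026) exploit the fact that centered noise perturbs a smooth law only at second order. The latter prove Gaussian convolution inequalities and apply them to strongly convex potentials. Lemma 5 has the same purpose, for an arbitrary density of finite Fisher information. Algorithm 1 uses the splitting of their UBU integrator, at random times. That gradient noise increases entropy was observed by Chen, Fox, and Guestrin (2014).

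**Lower bounds.** Chatterji, Bartlett, and Long (2022) prove oracle lower bounds for stochastic gradient sampling. The closest result to Theorem 1 is the bound $\Omega(G^2/(m\Delta))$ of Chen et al. (2026) for $m$-strongly convex potentials. Ou and Wang (2026) show that this noise term is sharp in fixed dimension. We borrow the rare-event coupling used in these two papers. Their bounds hold for all samplers, but reduce to $\mathrm{poly}/\Delta$ when $G$ and $1/m$ are polynomial in $d$.

Zhou and Suzuki (2026) prove an exact-oracle lower bound that is linear in the log-Sobolev condition number and does not grow with the accuracy requirement. Bou-Rabee (2026) rules out acceleration for specific splitting schemes.

**Acceleration.** Ballistic motion on a cycle is the classical example of a square-root speed-up (Diaconis, Holmes, and Neal 2000). Cao, Lu, and Wang (2023) establish this speed-up for (2) with convex potentials. Eberle and Lörler (2024) show that it cannot be exceeded, and Lemma 4(i) follows their test-function argument. Curves with geometrically spaced frequencies are known from analog coding (Vaishampayan and Costa 2003).

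## Conclusion

For local samplers, in the worst case over the friction and in the range of Corollary 1, the rate $\epsilon^{-4}\mu_*^{-2}$ improves to $\epsilon^{-2}\mu_*^{-2}$ and no further, up to factors polynomial in $d$. The optimum is attained without variance reduction. Our results do not settle the case of constant friction, or whether a nonlocal sampler can beat $\mu_*^{-2}$ on the whole class.

## Appendix

### A. Geometry of the Curve

We have $|c|^2\le r^2d$ and $|c'|,|c''|\le2r$. Suppose that $s,s'$ are at distance $t\in[2\pi,\pi N]$ in $\mathbb T$. Then $t2^{-j}\in[\pi/2,\pi]$ for some $j\le n$, so $|c(s)-c(s')|\ge\sqrt2\,r$. This proves that $\sigma(x)$ is unique.

On the open set $U$, the function $\sigma$ is locally the argument of a complex coordinate of modulus above $r/2$. Hence $|\nabla\sigma|\le2/r$ and $|\nabla^2\sigma|_{\rm op}\le4/r^2$. The function $w$ is smooth with compact support in $U$. The chain rule gives $|\nabla w|\le C/r$ and, on $U$,

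$$|\nabla\mathcal E\psi(x)|+|\nabla^2\mathcal E\psi(x)|_{\rm op}\le\frac Cr\max_{0\le k\le2}|\psi^{(k)}(\sigma(x))|. \tag{8}$$

If $|x-c(s)|\le10d=r/100$, the first coordinate of $x$ has an argument $s'$ with $|s'-s|\le1/50$, and then $|x-c(s')|\le r/20$. Therefore

$$|x-c(s)|\le10d\quad\Longrightarrow\quad w=1\text{ near }x\ \text{ and }\ |\sigma(x)-s|\le1/50. \tag{9}$$

Let $\Omega$ be the antisymmetric matrix that multiplies complex coordinate $j$ by $i2^{-j}$, for $0\le j\le n$, and annihilates the remaining coordinates. Then $e^{t\Omega}c(s)=c(s+t)$. These rotations preserve $f_0$ and $w$, and they add $t$ to $\sigma$. Also $|\Omega x|\le3r$ on $U$.

Let $p^0\propto e^{-f_0}$. If a bounded function $\omega$ is invariant under these rotations and vanishes outside $U$, averaging over $t$ gives

$$\int\omega\cdot(\psi\circ\sigma)\,dp^0=\int\omega\,dp^0\cdot\frac1\ell\int_{\mathbb T}\psi. \tag{10}$$

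The measure $p^0$ is the law of $X=e^{S\Omega}(c(0)+W)$, where $S$ is uniform on $\mathbb T$ and $W$ is an independent standard Gaussian vector. We have $\mathbb P(|W|>3d)\le2^{d/2}e^{-9d^2/4}\le e^{-d^2}$. By (9), in $L^2(p^0)$,

$$\bar w:=\|w\|^2\ge1-e^{-d^2},\qquad\|\nabla w\|\le (C/r)e^{-d^2/2}\le 1/(rN). \tag{11}$$

### B. Proof of Lemma 1

For $\alpha\in\{-1,1\}$, consider the probability density of $\psi_\xi$ having a step of height $\alpha h_j$ at $t$. It has the form

$$\frac1\ell\big(A_j\pm\alpha D_j\cos(t/N)\big),$$

where $A_j$ and $D_j$ are the same for both instances. Use the identities

$$\cos\frac{t-\ell/2}N=-\cos\frac tN,\qquad \cos\frac{t-4}N+\cos\frac{t+4}N=2\kappa\cos\frac tN.$$

The two steps of level $0$ contribute $q_0$ to $D_0$. For $j\ge1$, the middle step of level $j$ contributes $q_j/2$ to $D_j$, and its two outer steps contribute $-\kappa q_j$ to $D_{j-1}$. By (5),

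$$D_0=q_0-\kappa q_1=0,\qquad D_j=\frac{q_j}2-\kappa q_{j+1}=0\quad(1\le j<n),\qquad A_n=D_n=\frac{q_n}2. \tag{12}$$

*Unbiasedness.* By (12), only the top height contributes to the mean derivative:

$$\mathbb E\psi_\xi'(s)=\pm\frac{q_nh_n}{\ell}\int\cos(t/N)\beta(s-t)\,dt=\pm\frac{q_nh_n\hat\beta}{\ell}\cos(s/N)=\pm\frac\delta N\cos(s/N).$$

The integral of $\psi_{j,t}$ does not depend on $t$, and $\mathbb E[\alpha\mid j]=0$. So $\mathbb E\psi_\xi$ has mean zero on $\mathbb T$, and it equals $\pm\delta\sin(\cdot/N)$. Hence $\mathbb E\nabla F=\nabla f_\pm$.

*The constants.* For every $s$,

$$\mathbb E\max_{k\le2}|\psi_\xi^{(k)}(s)|^2\le Cq_0h_0^2+\frac{C}{\ell}\sum_{j=1}^nq_jh_j^2\le C+\frac{C2^n}{\ell}\le C.$$

By (8), the gradient and Hessian of $\mathcal E\psi_\xi$ have second moments at most $C/r^2\le1$ at every point. This gives $G=1$. Next,

$$\nabla f_0(x)=x-\mathbb E[c(S)\mid X=x],\qquad \nabla^2f_0(x)=I-\operatorname{Cov}(c(S)\mid X=x).$$

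Thus $|\nabla^2f_0|_{\rm op}\le r^2d$, and Minkowski's inequality along a segment gives Assumption 2 with $M\le r^2d+1$. The higher derivatives of $f_0$ are, up to sign, conditional cumulants of a bounded vector, so they are bounded too. After the translation, $|\nabla f_\pm(x)-x|\le2r\sqrt d+1$. This gives Assumption 3 with $m=1/2$ and $b\le Cd^3$.

*Local replies.* Suppose that all query points are within $3d$ of $c(s_0)$. By (9), the reply at $x$ is $\nabla f_0(x)+\psi_\xi'(\sigma(x))\nabla\sigma(x)$ with $|\sigma(x)-s_0|\le1/50$. The whole reply therefore depends only on the steps located in $(s_0-2,s_0+2)$.

Steps of one profile are at least $4$ apart, so there is at most one such step. By (12), its law is the same under both instances outside the event that its height is $\pm h_n$. Under both instances that event has probability $4q_n/\ell\le8\delta^2/N^2$. ∎

### C. Proof of Lemma 2

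By density, it suffices to start from a smooth compactly supported function minus its mean. Its evolution $h=h_t$ under $P_t$ is smooth, with spatial derivatives bounded on bounded time intervals. Write $\mathbb E_v$ for the Gaussian average in $v$, and put

$$g=\mathbb E_vh,\qquad h^\perp=h-g,\qquad J=\mathbb E_v[vh],\qquad\Sigma=\mathbb E_v[(vv^\top-I)h].$$

Then $\|J\|\le\|h^\perp\|$ and $\|\Sigma\|\le\sqrt2\|h^\perp\|$. Gaussian integration by parts in $\partial_th=\mathcal Lh$, and the Gaussian Poincaré inequality, give

$$\partial_tg=-\nabla^*J,\qquad\partial_tJ=\nabla g-\nabla^*\Sigma-\gamma J,\qquad\frac d{dt}\|h\|^2=-2\gamma\|\nabla_vh\|^2\le-2\gamma\|h^\perp\|^2 .$$

Here $\nabla^*$ acts on $\Sigma$ row by row. Let $D=2C_2+\gamma C_1\ge2$. Since $\Sigma$ is symmetric,

$$\begin{aligned}\frac d{dt}\langle J,\Phi g\rangle&=\|g\|^2-\langle\Sigma,\nabla^s\Phi g\rangle-\gamma\langle J,\Phi g\rangle-\langle J,\Phi\nabla^*J\rangle\\&\ge\|g\|^2-D\|h^\perp\|\|g\|-C_2\|h^\perp\|^2\ \ge\ \tfrac12\|g\|^2-D^2\|h^\perp\|^2.\end{aligned}$$

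Put $\mathcal H=\|h\|^2-\gamma D^{-2}\langle J,\Phi g\rangle$. Because $|\langle J,\Phi g\rangle|\le C_1\|h\|^2/2$, we have $\frac34\|h\|^2\le\mathcal H\le\frac54\|h\|^2$. Moreover,

$$\mathcal H'\le-\gamma\|h^\perp\|^2-\frac{\gamma}{2D^2}\|g\|^2\le-\frac{2\gamma}{5D^2}\mathcal H .$$

Hence $\|h_t\|\le\sqrt{5/3}\,e^{-\gamma t/(5D^2)}\|h_0\|$. ∎

### D. Proof of Lemma 3

In Steps 1 and 2, norms on $\mathbb R^d$ and the operator $\nabla^*$ refer to $p^0$. Norms on $\mathbb T$ refer to the uniform probability measure.

**Step 1: comparison with the circle.** Let $\psi\in H^1(\mathbb T)$ have mean zero, so that $\|\psi\|\le N\|\psi'\|$. By (10) and (11),

$$\|\nabla\mathcal E\psi\|\le\frac2r\|\psi'\|+\|\nabla w\|\|\psi\|\le\frac3r\|\psi'\|. \tag{13}$$

Condition on $W$ in the representation $X=e^{S\Omega}(c(0)+W)$. If $|W|\le3d$, then (9) gives $\mathcal E\psi(X)=\psi(S+\theta)$, where $\theta$ depends only on $W$ and $|\theta|\le1/50$. Otherwise, the conditional $L^2$ norm of $\mathcal E\psi(X)-\psi(S)$ is at most $2\|\psi\|$. Thus

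$$\|\mathcal E\psi(X)-\psi(S)\|\le\big(1/50+2Ne^{-d^2/2}\big)\|\psi'\|\le\|\psi'\|.$$

For mean-zero $u\in H^1(p^0)$, let $\bar u(s)=\mathbb Eu(c(s)+W)$. It has mean zero and $\|\bar u'\|\le2r\|\nabla u\|$. The Gaussian Poincaré inequality gives $\|u(X)-\bar u(S)\|\le\|\nabla u\|$. Consequently,

$$\|u\|\le3rN\|\nabla u\|,\qquad\|u-\mathcal E\bar u\|\le3r\|\nabla u\|. \tag{14}$$

By (10), $\mathcal E$ maps $L_0^2(\mathbb T)$ into $L_0^2(p^0)$ and multiplies inner products by $\bar w$. Let $Q$ be the orthogonal projection onto its range. For $g\in L_0^2(p^0)$, put $\|g\|_{-1}=\sup\{\langle g,u\rangle:\|\nabla u\|\le1\}$. By (14) and duality,

$$\|g\|_{-1}\le3rN\|g\|,\qquad\|(I-Q)g\|_{-1}\le3r\|g\|,\qquad\|\nabla^*Y\|_{-1}\le\|Y\|. \tag{15}$$

**Step 2: the corrector for $f_0$.** Given $g\in L^2_0(p^0)$, write $Qg=\mathcal E\Psi'$ with $\Psi$ of mean zero. Then $\|\Psi'\|\le2\|g\|$. Let $\Theta$ be the mean-zero primitive of $\Psi$. By (13),

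$$\bar w\|\Psi\|^2=-\bar w\langle\Psi',\Theta\rangle=-\langle g,\mathcal E\Theta\rangle\le\frac3r\|g\|_{-1}\|\Psi\|.$$

Define $Y_1(x)=-\mathcal E\Psi(x)\,\Omega x$. The field $\Omega x$ has zero divergence and zero symmetric gradient. It is orthogonal to $\nabla f_0$ and $\nabla w$, and $\Omega x\cdot\nabla\sigma=1$. Therefore

$$\nabla^*Y_1=Qg,\qquad\|Y_1\|\le3r\|\Psi\|\le C\|g\|_{-1},\qquad\|\nabla^sY_1\|\le3r\|\nabla\mathcal E\Psi\|\le C\|g\|.$$

Next, let $Y_2=\nabla u$, where $\nabla^*\nabla u=(I-Q)g$. The solution exists by (14), and $\|Y_2\|=\|(I-Q)g\|_{-1}$. By (15),

$$\|Y_2\|\le3r\|g\|,\qquad\|Y_2\|\le\|g\|_{-1}+\|Y_1\|\le C\|g\|_{-1}.$$

Bochner's identity reads $\|\nabla^2u\|^2=\|\nabla^*\nabla u\|^2-\langle\nabla u,\nabla^2f_0\nabla u\rangle$. It extends from the core $C_c^\infty$ to the domain of $\nabla^*\nabla$ because $\nabla^2f_0$ is bounded. It gives $\|\nabla Y_2\|^2\le(1+9r^4d)\|g\|^2$.

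Thus $\Phi_0g=Y_1+Y_2$ satisfies

$$\nabla^*\Phi_0g=g,\qquad\|\Phi_0g\|\le C\|g\|_{-1},\qquad\|\nabla^s\Phi_0g\|\le Cd^3\|g\|. \tag{16}$$

Finally, $|\nabla\varphi|\le|\nabla w|+2/(rN)\le C/r$. Using (10), (11) and $\|\Psi\|\le2N\|g\|$, we obtain

$$\big\||\nabla\varphi|\,\Phi_0g\big\|\le3r\|\Psi\|\cdot\frac3{rN}+\frac Cr\|Y_2\|\le C\|g\|. \tag{17}$$

**Step 3: the tilted potentials.** Let $\omega=e^{\mp\delta\varphi}$. Since $\delta<1/20$ and $|\varphi|\le1$, norms under $p^\pm$ and $p^0$ agree up to absolute constants. The adjoint for $p^\pm$ is $\nabla_\pm^*Y=\omega^{-1}\nabla^*(\omega Y)$.

For $g\in L_0^2(p^\pm)$, define $\Phi g=\omega^{-1}\Phi_0(\omega g)$. Then $\nabla_\pm^*\Phi g=g$ and $\Phi\nabla_\pm^*Y=\omega^{-1}\Phi_0\nabla^*(\omega Y)$. Differentiating $\omega^{-1}$ adds to $\nabla^s\Phi g$ a term bounded by (17). By (15) and (16), Lemma 2 applies with $C_1=CdN$ and $C_2=Cd^3$. At $\gamma=1/N$ it gives $\mu_*\ge1/(Cd^6N)\ge d^{-7}/N$.

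For $|t|\le\delta$, the measure $p^t\propto e^{-t\varphi}p^0$ has density at least $e^{-1/10}$ relative to $p^0$. Since $\operatorname{Var}_{p^0}\varphi=\bar w/2$,

$$\operatorname{Var}_{p^t}\varphi\ge1/4. \tag{18}$$

By (13) and (18), $\lambda_*\le C/(rN)^2$. By (14), $\lambda_*\ge1/(C r^2N^2)$. Lemma 4(i), proved independently below, now gives $\mu_*\le1/N$. ∎

### E. Proof of Theorem 1

Membership in the class follows from Lemmas 1 and 3. Let $\nu^\pm$ be the laws of the output on the two instances.

*The outputs must differ.* By (18),

$$p^-(\varphi)-p^+(\varphi)=\int_{-\delta}^{\delta}\operatorname{Var}_{p^t}\varphi\,dt\ge\delta/2=6\epsilon^2.$$

Couple $X\sim p^\pm$ and $X'\sim\nu^\pm$ so that $\mathbb E|X-X'|^2\le\epsilon^2$. Except with probability $2e^{-d^2}+\epsilon^2/d^2$, the point $X$ is within $3d$ of the curve and $|X-X'|\le d$. In that case (9) gives $|\nabla\varphi|\le2/(rN)$ on the segment between them. Since $\epsilon\ge1/N\ge e^{-d}$,

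$$|\nu^\pm(\varphi)-p^\pm(\varphi)|\le\frac{2\epsilon}{rN}+\frac{2\epsilon^2}{d^2}+4e^{-d^2}\le\frac{\epsilon^2}2 .$$

As $|\varphi|\le1$, it follows that $\mathrm{TV}(\nu^+,\nu^-)\ge5\epsilon^2/2$.

*Local rounds stay near the curve.* We have $f_0(y)\ge\operatorname{dist}(y,c(\mathbb T))^2/2$. Restricting the integral that defines $f_0$ to $|s|\le1/(2r)$ gives $f_0(c(0))\le\frac12+\log(\ell r)\le d$. So $f_\pm(y)\le f_\pm(c(0))+d^2$ implies that $y$ is within $2d$ of the curve. Every local round therefore satisfies the hypothesis of Lemma 1.

*Coupling.* Fix one of the two instances. Run the sampler on both with the same internal randomness, and couple the replies maximally for as long as the transcripts agree. By Lemma 1, the probability that the first disagreement occurs in round $k$, and that this round is local, is at most $8\delta^2/N^2$ times the probability that the fixed run reaches round $k$. Summing over $k$ gives

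$$\mathrm{TV}(\nu^+,\nu^-)\le\mathbb P(\text{some round is not local})+8\delta^2K/N^2 .$$

Substituting $\delta=12\epsilon^2$ proves (7). ∎

### F. Proof of Lemma 4

Assumption 3 gives a minimizer of $f$ with norm at most $\Lambda$. Since $\nabla f$ is $\Lambda$-Lipschitz, $|\nabla f(0)|\le\Lambda^2$. Thus $|f-f(0)|\le4\Lambda^3$ on the ball of radius $2\Lambda$. Outside this ball, the radial derivative of $f$ is at least $|x|/(2\Lambda)$. Together with smoothness, these facts give

$$\frac{|x|^2}{4\Lambda}-\Lambda^4\le f(x)-f(0)\le1+\frac{\Lambda^4|x|^2}2. \tag{19}$$

By (19), the density of $\nu_0$ is at most $\Lambda^{2d}e^{-H}$. The measure $e^{-H}dz$ is invariant, so the same bound holds for the law of every $Z_t$. In particular, this law has density at most $e^{2\Lambda^4}$ relative to $\Pi$.

(i) For mean-zero $h$ in the domain of $\mathcal L$, we have $\|P_th-h\|\le t\|\mathcal Lh\|$. Taking $t=\|h\|/(2\|\mathcal Lh\|)$ gives $2e^{-\mu_*t}\ge1/2$, so $\mu_*\le3\|\mathcal Lh\|/\|h\|$. For functions of $x$ alone, $\|\mathcal Lh\|=\|\nabla h\|$, which gives the bound $3\sqrt{\lambda_*}$. For $h=H-\Pi(H)$, we have $\mathcal Lh=\gamma(d-|v|^2)$ and $\|h\|^2\ge d/2$, which gives the bound $6\gamma$.

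(ii) For $0\le h\le1$, we have $|\mathbb Eh(Z_T)-\Pi(h)|\le2e^{2\Lambda^4-\mu T}=2e^{-\Lambda^4}$. By Jensen's inequality, $\mathbb E|V_t|^2\le4\log\mathbb Ee^{|V_t|^2/4}\le8\Lambda^4+4d$.

(iii) Let $\theta=1-\Lambda^{-4}$. Then

$$\mathcal Le^{\theta H}=\gamma\big(\theta d-\theta(1-\theta)|v|^2\big)e^{\theta H}\le\gamma d\,e^{\theta H}.$$

By (19), $\mathbb Ee^{\theta H(Z_t)}\le\Lambda^{2d}\int e^{-H/\Lambda^4}dz\le e^{Cd\log\Lambda}$. Itô's formula, stopped at $\tau\wedge T$, gives

$$\mathbb P(\tau\le T)\le e^{-\theta d^2/2}(1+\gamma dT)e^{Cd\log\Lambda}\le e^{-d^2/5}.$$

(iv) By (19), $p^*(x)\le\Lambda^{2d}e^{\Lambda^4-|x|^2/(4\Lambda)}$. So for $X\sim p^*$ we have $\mathbb E[|X|^2;|X|>\Lambda^3]\le e^{-\Lambda^4}$. Couple $X'$ and $X$ maximally. Their truncations are at $L^2$ distance at most $2\Lambda^3\sqrt{\mathrm{TV}}\le\epsilon/2$. The total error is at most $\epsilon/2+e^{-\Lambda^4/2}\le\epsilon$. ∎

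### G. Proof of Lemma 5

Let $q_y=q(\cdot-y)$. After a translation and an integration by parts, the integral equals

$$\int u\,(q_y^2-q^2+2q\,y\cdot\nabla q)=\int u\,(q_y-q)^2+2\int uq\,(q_y-q+y\cdot\nabla q).$$

The first term is at most $|y|^2\|\nabla q\|^2$ in absolute value. By Plancherel's theorem and the inequality $|e^{-it}-1+it|\le t^2/2$, the second is at most $|y|^2\|\nabla(uq)\|\|\nabla q\|$. It remains to use $\|\nabla(uq)\|\le\|\nabla q\|+\|q\nabla u\|$. ∎

### H. Proof of Theorem 2

Choose a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $\{f\le f(0)+d^2/2\}$ and is supported in $\{f\le f(0)+d^2\}$. By (19), its support has polynomial radius. So there is $\Gamma\le\mathrm{poly}$ with $\mathbb E|\nabla F(x,\xi)|^2\le\Gamma^2$ on that support.

For the analysis only, kill the process just before each kick with probability $1-\chi(X)$. A surviving run has made only local rounds. Let $\varrho_t$ be the subprobability density of the surviving state, and put

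$$\mathcal I(\varrho)=\int|\nabla_v\sqrt\varrho|^2dx\,dv,\qquad I=\int_0^T\mathcal I(\varrho_t)\,dt.$$

**Step 1: $I\le\mathrm{poly}/\mu$.** Condition on the arrival times $t_1<\dots<t_k$, and let $\tilde\varrho_t$ be the conditional surviving density. It is bounded and has finite second moment, so its entropy $\mathcal S(\tilde\varrho)=-\int\tilde\varrho\log\tilde\varrho$ is finite.

Between arrivals, the density undergoes an invertible linear map and a nondegenerate Gaussian convolution. De Bruijn's identity gives, in the interior of each interval,

$$\frac d{dt}\mathcal S(\tilde\varrho_t)=4\gamma\,\mathcal I(\tilde\varrho_t)-\gamma d\int\tilde\varrho_t .$$

The entropy cannot jump down when free motion begins, because convolution increases entropy and the linear map tends to the identity.

At time $t_i$, the part $\varrho^{(i)}=(1-\chi)\tilde\varrho_{t_i-}$ is removed. Since $-t\log t$ is subadditive, the entropy falls by at most $\mathcal S(\varrho^{(i)})$. The kick is a convolution in $v$ for each fixed $x$, so it does not lower the entropy. Summing over the intervals,

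$$4\gamma\int_0^T\mathcal I(\tilde\varrho_t)dt\le\gamma dT-\mathcal S(\tilde\varrho_0)+\mathcal S(\tilde\varrho_T)+\sum_{i=1}^k\mathcal S(\varrho^{(i)}). \tag{20}$$

The $k+1$ densities $\tilde\varrho_T,\varrho^{(1)},\dots,\varrho^{(k)}$ sum to the law of the state stopped at its killing time or at $T$. Every kick before that time has $L^2$ norm at most $\eta\Gamma$. So the supremum of the stopped speed has $L^2$ norm at most $C\sqrt{d(1+\gamma T)}+k\eta\Gamma$. The stopped state therefore has second moment at most $m_2=\mathrm{poly}\cdot(1+T)^3(1+k\eta)^2$.

Apply the inequality $-t\log t\le tA+e^{-A}$ to each of the $k+1$ densities, with

$$A(z)=|z|^2/m_2+d\log(\pi m_2)+\log(k+1).$$

Their entropies sum to at most $2+d\log(\pi m_2)+\log(k+1)$. Also $-\mathcal S(\tilde\varrho_0)\le2d\log\Lambda$.

Now average (20) over the arrival times. We use the convexity of $\mathcal I$, the concavity of the logarithm, $\mathbb Ek=K$, and $\log T,\log K\le5d$. This gives $I\le dT+Cd^2/\gamma$. By Lemma 4(i), $1/\gamma\le6/\mu$, so $I\le\mathrm{poly}/\mu$.

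**Step 2: the generator error.** Put

$$\mathcal G=v\cdot\nabla_x+\gamma(\Delta_v-v\cdot\nabla_v)-\chi\nabla f\cdot\nabla_v-\eta^{-1}(1-\chi).$$

Let $u\in C^{1,2}$ satisfy $|u|\le1$, with bounded spatial derivatives and a time derivative of at most linear growth. By unbiasedness, Dynkin's formula for the killed process reads

$$\int u_T\varrho_T-\int u_0\varrho_0=\int_0^T\!\!\int(\partial_t+\mathcal G)u\,\varrho_t+\mathcal R(u), \tag{21}$$

where, with $y=-\eta\nabla F(x,\xi)$,

$$\mathcal R(u)=\frac1\eta\int_0^T\!\!\int\chi\,\mathbb E_\xi\big[u_t(x,v+y)-u_t(x,v)-y\cdot\nabla_vu_t(x,v)\big]\varrho_t .$$

Apply Lemma 5 for fixed $t,x,\xi$ with $q=\sqrt{\varrho_t(x,\cdot)}$. By Step 1, this function lies in $H^1$ for almost every $(t,x)$. We obtain

$$|\mathcal R(u)|\le\eta\Gamma^2\big(3I+\mathcal D(u)\big),\qquad\mathcal D(u)=\int_0^T\!\!\int|\nabla_vu_t|^2\varrho_t. \tag{22}$$

**Step 3: the test function.** Fix a smooth $h:\mathbb R^{2d}\to[0,1]$ with bounded derivatives. Replace $\chi\nabla f$ in $\mathcal G$ by a mollification at scale $\vartheta$, and let $u$ solve the resulting backward equation with $u_T=h$.

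By the Feynman–Kac formula, $0\le u\le1$ and $u$ has the regularity required in (21). The mollified forces converge uniformly and share a Lipschitz constant, so $\nabla u$ is bounded uniformly in $\vartheta$. Hence, uniformly in $(t,x,v)$ as $\vartheta\to0$,

$$(\partial_t+\mathcal G)u=o(1),\qquad(\partial_t+\mathcal G)u^2=2\gamma|\nabla_vu|^2+\eta^{-1}(1-\chi)u^2+o(1).$$

Apply (21) and (22) to $u^2$, and note that $\mathcal D(u^2)\le4\mathcal D(u)$. This gives

$$2\gamma\mathcal D(u)\le1+\eta\Gamma^2\big(3I+4\mathcal D(u)\big)+o(1).$$

Since $\mu\le6\gamma$, a large enough $C(a)$ ensures $4\eta\Gamma^2\le\gamma$. Then $\mathcal D(u)\le I+1/\gamma+o(1)$. Applying (21) and (22) to $u$ itself now gives

$$\int h\,\varrho_T\ge\int u_0\varrho_0-\eta\Gamma^2(4I+1/\gamma)-o(1).$$

As $\vartheta\to0$, Grönwall's inequality shows that $u_0$ converges to the Feynman–Kac expectation with force $\chi\nabla f$. That diffusion agrees with (2), and is not killed, before time $\tau$. By Step 1 and Lemma 4(iii),

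$$\int h\,\varrho_T\ge\mathbb Eh(Z_T)-e^{-d^2/5}-\frac{\mathrm{poly}}{K\mu^2}\ge\mathbb Eh(Z_T)-\frac{\epsilon^2}{32\Lambda^6}, \tag{23}$$

provided that $C(a)$ is large enough.

Taking $h=1$ in (23) shows that the algorithm is $\epsilon$-local. The law of its unkilled state dominates $\varrho_T$. Taking the supremum over $h$, this law is within $\epsilon^2/(32\Lambda^6)$ of $\mathrm{Law}(Z_T)$ in total variation. Parts (ii) and (iv) of Lemma 4 complete the proof. ∎

### I. Proof of Theorem 3

Fix a continuous path, put $x_k=X_{k\eta}$, and evaluate (3) along this path with independent samples. Let $e_k=g_k-\nabla f(x_k)$ and $\zeta_k=\nabla F(\cdot,\xi_k)-\nabla f$. If $\rho_k=1/i$, then

$$i\,e_k=(i-1)e_{k-1}+\zeta_k(x_k)+(i-1)\big(\zeta_k(x_k)-\zeta_k(x_{k-1})\big).$$

For a fixed path, $i\,e_k$ is therefore a sum of $i$ independent centered vectors. In particular, $\mathbb E_\xi e_k=0$.

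Now draw the path from the law $\mathsf P$ of (2), independently of the samples. Lemma 4(ii) gives $\mathbb E|X_t-X_s|^2\le\mathrm{poly}\cdot|t-s|^2$. By Assumptions 1 and 2, $\mathbb E|e_k|^2\le\mathrm{poly}\cdot(1/i+i\eta^2)$.

There are at most $T+2$ periods of the weights, and $\log(1/\eta)\le Cd$. Put $D_t=\nabla f(x_k)-\nabla f(X_t)$ for $t\in[k\eta,(k+1)\eta)$. Then

$$\eta\sum_{k<K}\mathbb E|e_k|^2\le\mathrm{poly}\cdot\eta T,\qquad\mathbb E\int_0^T|D_t|^2dt\le\mathrm{poly}\cdot\eta^2T. \tag{24}$$

Let $\mathsf Q_\xi$ be the path law of HSG-HMC for a fixed sequence of samples, and let $\mathsf Q=\mathbb E_\xi\mathsf Q_\xi$. The force error $\Delta_t=e_k+D_t$ is adapted and square integrable along every continuous path, and neither process explodes. Girsanov's theorem for processes of diffusion type (Liptser and Shiryaev 2001, Chapter 7) therefore gives

$$\frac{d\mathsf Q_\xi}{d\mathsf P}=\exp\Big(-\frac1{\sqrt{2\gamma}}\int_0^T\Delta_t\cdot dB_t-\frac1{4\gamma}\int_0^T|\Delta_t|^2dt\Big).$$

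Average over $\xi$ with the path fixed, and apply Jensen's inequality. The term $\sum_ke_k\cdot(B_{(k+1)\eta}-B_{k\eta})$ averages to zero, so

$$\frac{d\mathsf Q}{d\mathsf P}\ge1-\frac1{\sqrt{2\gamma}}\int_0^TD_t\cdot dB_t-\frac1{4\gamma}\int_0^T\mathbb E_\xi|\Delta_t|^2dt.$$

By (24), the Itô isometry and $T\ge\gamma$,

$$\mathrm{TV}(\mathsf P,\mathsf Q)=\mathbb E_{\mathsf P}\Big(1-\frac{d\mathsf Q}{d\mathsf P}\Big)_+\le\mathrm{poly}\cdot\Big(\eta\sqrt{\frac T\gamma}+\frac{\eta T}\gamma\Big)\le\frac{\mathrm{poly}}{K\mu^2\gamma}\le\frac{\epsilon^2}{32\Lambda^6}.$$

Parts (ii) and (iv) of Lemma 4 give $\epsilon$-accuracy.

On a path with $\tau>T$, every iterate satisfies $f(x_k)\le f(0)+d^2/2$. By (19), consecutive iterates are then at distance at most $\eta\sqrt{d^2+2\Lambda^4}\le d$. So all rounds are local on this event. By Lemma 4(iii), its $\mathsf Q$-probability is at least $1-e^{-d^2/5}-\mathrm{TV}(\mathsf P,\mathsf Q)\ge1-\epsilon^2$. ∎
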